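# Variable metric proximal stochastic gradient methods and the quadratic variation of the metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for variable metric proximal stochastic gradient methods are usually proved for scaling matrices that are monotone or have small total variation. Practical rules fluctuate with the samples and fit these conditions poorly. We show that the total variation can be replaced by the quadratic variation $Q$, the largest sum of squared increments of the matrices along a subsequence. We assume fresh mini-batches, bounded noise and eigenvalues in a fixed positive interval. The matrices are otherwise arbitrary and may depend on the current mini-batch, and the gradient need not be Lipschitz continuous.

For convex problems on a bounded domain, $K$ iterations give an error $\tilde O(\sqrt{(1+Q)/K})$ with high probability. The bound is dimension-free and the method does not need to know $Q$. Related bounds hold for weakly convex and strongly convex problems. A planar example with constant learning rate shows that the dependence on $Q$ in the convex bound is sharp up to logarithms, and that no variation of order $p>2$ can take its place. For smooth convex losses on a bounded domain, the thresholded Adam scaling with parameter $\beta$ gives an error $\tilde O(K^{-1/2}+1-\beta)$, where the total variation argument leaves a term $\sqrt{1-\beta}$.

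**Keywords:** Proximal stochastic gradient methods, Variable metrics, Quadratic variation, Adaptive methods

**MSC Classification:** 65K05, 90C15, 62L20

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^d}\ H(x):=f(x)+R(x),\qquad f(x)=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

where $f$ is continuous and $R$ is proper, lower semi-continuous and convex.

### 1.1 Variable metric proximal gradient methods

Given a learning rate $\alpha_k$, a positive definite matrix $S_k$ and an exact or estimated gradient $g_k$, these methods compute

$$x_{k+1}=\operatorname*{argmin}_{x}\Big\{g_k^Tx+R(x)+\frac1{2\alpha_k}\|x-x_k\|_{S_k}^2\Big\}.\tag{2}$$

The convex theory [2–4] asks the changes of the metric to be summable. A common way to enforce this is to confine the eigenvalues of $S_k$ to $[1/\mu_k,\mu_k]$, where

$$\mu_k^2=1+\xi_k,\qquad \sum_k\xi_k<\infty.\tag{3}$$

Krklec Jerinkić, Porta, Ruggiero and Trombini [1] combine (2) with a line search, growing mini-batches and scaling matrices borrowed from adaptive methods. They use (3) in their analysis of the full-sample phase. In practice they find it too restrictive, and they widen the bounds again at each change of mini-batch. This raises the question studied here: how much may the metric of a stochastic method move, and at what cost?

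### 1.2 Variable metric stochastic gradient methods

Consider a convex problem on a domain of diameter $D$, with gradient estimates of size $G$ and a constant learning rate $\alpha$. Telescoping the distances $\|x_k-x^*\|_{S_k}^2$ bounds the error of the averaged iterate by a multiple of

$$\frac{D^2(1+\mathrm{TV})}{\alpha K}+\alpha G^2,\qquad \mathrm{TV}=\sum_k\|S_{k+1}-S_k\|.\tag{4}$$

Monotonicity, or control of such a sum, underlies the analyses of AdaGrad [5], of variants of Adam [6–9] and of adaptive methods for weakly convex problems [10]. Without any control, (2) may fail to converge [7].

For smooth unconstrained problems, stationarity can also be obtained from the descent lemma [11, 12]. On convex problems that route uses only gradient domination and leads to the slower rate $K^{-1/3}$; compare [13]. An and Huo [14] study how fast the matrices must stabilize for an asymptotic central limit theorem to hold.

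The bound (4) charges every small fluctuation in full. For a moving average with weight $1-\beta$ one has $\mathrm{TV}=O((1-\beta)K)$, and the best choice of $\alpha$ leaves an error of order $\sqrt{1-\beta}$. If $S_k$ is a Lipschitz function of $x_k$, then $\mathrm{TV}$ can be of order $\alpha K$, and (4) does not even tend to zero.

### 1.3 Contributions

We measure the movement of the metric by

$$Q=\max_{0\le k_0<k_1<\dots<k_j<K}\ \sum_{i=1}^{j}\|S_{k_i}-S_{k_{i-1}}\|^2.\tag{5}$$

For bounded matrices $Q=O(\mathrm{TV})$. It can be much smaller: for a random walk, $Q$ is of order $\mathrm{TV}^2/K$ up to logarithms. The following results hold for fresh mini-batches, bounded noise and uniformly bounded, uniformly positive definite matrices.

(i) *Rates in terms of $Q$.* For convex problems we replace (4) by

$$\tilde O\Big(\frac{D^2}{\alpha K}+\alpha G^2+DG\sqrt{\frac QK}\Big).$$

Here $Q$ is the value realized during the run, and the best learning rate does not depend on it. We also treat weakly convex and strongly convex problems. In particular, square summability of $\xi_k$ in (3) preserves the rates of a fixed metric, up to logarithms.

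(ii) *Rules used in practice.* We cover metrics obtained by averaging a statistic whose mean is a Lipschitz function of the iterate and whose deviations are bounded. For smooth convex losses on a bounded domain, the thresholded Adam scaling has error $\tilde O(K^{-1/2}+1-\beta)$. On such problems, any metric that is a Lipschitz function of the iterate has error $\tilde O(K^{-1/2})$.

(iii) *Sharpness.* For constant learning rate and mini-batch size, the term $DG\sqrt{Q/K}$ is necessary whenever it exceeds $\alpha G^2$ by a polylogarithmic factor. This holds even if $S_k$ is chosen before the mini-batch is drawn. Bounded variation of order $p>2$ does not preserve the rate $K^{-1/2}$.

To our knowledge, these are the first guarantees for (2) in terms of quadratic variation. We borrow Young's inequality for Stieltjes sums [15], greedy partitions from rough path theory [16], the last-iterate argument of Shamir and Zhang [17] and a normalization of martingales from [18]. The new step is Lemma 2.4, in which the quadratic variation of the iterates and the increases of the objective are bounded in terms of each other.

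Our results concern iteration (2). They do not cover the relaxation step, the reuse of mini-batches or the rejection test of [1].

### 1.4 Outline of the paper

Section 2 presents the algorithm, proves the rates and applies them to specific scaling rules. Section 3 gives the lower bound, and Section 4 concludes. Two auxiliary lemmas are proved in Appendix A.

### 1.5 Notations

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_S^2=x^TSx$.
- For $\mu\ge1$, $\mathcal M_\mu$ is the set of symmetric matrices with eigenvalues in $[1/\mu,\mu]$.
- For a finite sequence $a$, $\mathcal V(a)^2$ is the largest sum of squared norms of increments along a subsequence, as in (5). The map $\mathcal V$ is a seminorm. Over adjacent index intervals, $\mathcal V$ is subadditive and $\mathcal V^2$ is superadditive.
- $C$ denotes constants that depend only on $\mu$, and $\tilde O$ hides powers of logarithms.

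## 2 The algorithm and its convergence analysis

### 2.1 The algorithm

Let $f_i'$ be the gradient of $f_i$, or a fixed measurable selection of its subgradients, and put $f'=\frac1N\sum_if_i'$.

**Algorithm 1.** Fix $x_0\in\operatorname{dom}R$ and $\mu\ge1$. For $k=0,\dots,K-1$:

1. Choose a learning rate $\alpha_k$ and a mini-batch size $N_k$.
2. Draw $N_k$ indices independently and uniformly. Let $g_k$ be the average of the corresponding $f_i'(x_k)$.
3. Choose $S_k\in\mathcal M_\mu$.
4. Compute $x_{k+1}$ by (2).

Step 1 may use the whole past. Step 3 may also use $g_k$ and additional samples. A bounded factor in the learning rate that depends on the current mini-batch can be absorbed into $S_k$. We write $\mathcal F_k$ for the information available after Step 1 of iteration $k$, and $e_k=g_k-f'(x_k)$.

### 2.2 The convergence analysis

**Assumption 1.** $H^*=\inf H$ is finite, and there are $\rho,L,M\ge0$ such that, for all $x,y\in\operatorname{dom}R$,

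$$-\frac\rho2\|y-x\|^2\le f(y)-f(x)-f'(x)^T(y-x)\le\frac L2\|y-x\|^2+M\|y-x\|.$$

The upper bound is the condition of Lan [19]. It holds with $M=0$ for a Lipschitz gradient, and with $L=0$ for a convex function with bounded subgradients. The convex case is $\rho=0$.

**Assumption 2.** $\|f_i'(x)-f'(x)\|\le\sigma$ for all $i$ and all $x\in\operatorname{dom}R$.

Fix $\delta\in(0,1)$ and constants $0<\alpha_{\min}\le\alpha_{\max}$ and $\nu>0$. Set

$$\ell=\log\frac{6K^2\alpha_{\max}}{\delta\,\alpha_{\min}},\qquad \kappa=\frac1{24\mu\ell},\qquad \omega=200\mu\nu\ell^2,\qquad E=8\ell\omega.$$

**Assumption 3.** $2\mu L\alpha_{\max}\le1$ and $\rho\alpha_{\max}\le\kappa$. Moreover, for all $k$,

$$\alpha_k\in[\alpha_{\min},\alpha_{\max}],\qquad \alpha_k\Big(M^2+\frac{\sigma^2}{N_k}\Big)\le\nu.$$

These assumptions are in force throughout Section 2. For $0\le s<t\le K$ we write

$$T_{s,t}=\sum_{k=s}^{t-1}\alpha_k,\qquad V_{s,t}=\mathcal V(x_s,\dots,x_t),\qquad W_{s,t}=\mathcal V(S_s,\dots,S_{t-1}).$$

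Thus $Q=W_{0,K}^2$. We also put $T=T_{0,K}$, $H_k=H(x_k)$, $h_k=H_k-H^*$ and $T_{s,s}=V_{s,s}=0$.

Fix a measurable map $z(\cdot)$ from $\operatorname{dom}R$ to itself, and let $\mathcal Z_s$ be the segment joining $x_s$ and $z(x_s)$. The first two lemmas are proved in Appendix A.

**Lemma 2.1.** *With probability at least $1-\delta$, for all $0\le s<t\le K$ and all $z\in\mathcal Z_s$,*

$$\|e_s\|^2\le\frac{2\sigma^2\ell}{N_s},\qquad \Big|\sum_{k=s}^{t-1}\alpha_ke_k^T(x_k-z)\Big|\le\big(4V_{s,t}+2\|x_s-z\|\big)\sqrt{\nu\ell T_{s,t}}.$$

**Lemma 2.2.** *For all $s<t$ and all $z$,*

$$\sum_{k=s}^{t-1}\big(\|x_k-z\|_{S_k}^2-\|x_{k+1}-z\|_{S_k}^2\big)\le\|x_s-z\|_{S_s}^2-\|x_t-z\|_{S_s}^2+2\ell\,W_{s,t}V_{s,t}\big(\|x_s-z\|+V_{s,t}\big).$$

The rest of the argument is deterministic and takes place on the event of Lemma 2.1. Call an index interval $[s,t]$ *calm* if

$$\ell\,W_{s,t}\le\kappa\qquad\text{and}\qquad\rho T_{s,t}\le\kappa.$$

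Single steps are calm, and so are subintervals of calm intervals. The total variation of the metric on a calm interval can be arbitrarily large as $K$ grows.

**Lemma 2.3.** *If $[s,t]$ is calm and $z\in\mathcal Z_s$, then*

$$\sum_{k=s}^{t-1}\alpha_k\big(H_{k+1}-H(z)\big)+\frac{\|x_t-z\|^2}{2\mu}\le\mu\|x_s-z\|^2+3\kappa V_{s,t}^2+\omega T_{s,t}.\tag{6}$$

*Proof.* Let $d_k=x_{k+1}-x_k$. Optimality in (2) gives

$$\alpha_k\big[g_k^T(x_{k+1}-z)+R(x_{k+1})-R(z)\big]\le\tfrac12\big(\|x_k-z\|_{S_k}^2-\|x_{k+1}-z\|_{S_k}^2-\|d_k\|_{S_k}^2\big).$$

Assumption 1 gives

$$f(x_{k+1})-f(z)\le f'(x_k)^T(x_{k+1}-z)+\tfrac L2\|d_k\|^2+M\|d_k\|+\tfrac\rho2\|x_k-z\|^2.$$

By Assumption 3 and Lemma 2.1,

$$\alpha_k(M+\|e_k\|)\|d_k\|+\frac{\alpha_kL}2\|d_k\|^2-\frac12\|d_k\|^2_{S_k}\le\mu\alpha_k^2(M+\|e_k\|)^2\le4\mu\nu\ell\alpha_k.$$

Combining the three inequalities, we obtain

$$\begin{aligned}\alpha_k\big(H_{k+1}-H(z)\big)\le{}&\tfrac12\big(\|x_k-z\|_{S_k}^2-\|x_{k+1}-z\|_{S_k}^2\big)-\alpha_ke_k^T(x_k-z)\\&+\tfrac{\rho\alpha_k}2\|x_k-z\|^2+4\mu\nu\ell\alpha_k.\end{aligned}$$

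Write $r=\|x_s-z\|$ and $V=V_{s,t}$, so that $\|x_k-z\|\le r+V$. Sum over $k$ and apply Lemmas 2.1 and 2.2. The left side of (6) is then at most

$$\frac\mu2r^2+\kappa V(r+V)+\frac\kappa2(r+V)^2+(4V+2r)\sqrt{\nu\ell T_{s,t}}+4\mu\nu\ell T_{s,t}.$$

The second and third terms add up to at most $\frac32\kappa r^2+\frac52\kappa V^2$. The fourth is at most $\frac\kappa2V^2+\frac14r^2+(8/\kappa+4)\nu\ell T_{s,t}$. The definitions of $\kappa$ and $\omega$ now give (6). □

The next lemma shows that, over a calm interval, the method makes a fixed fraction of the progress of one proximal point step along $\mathcal Z_s$, up to the error $E$.

**Lemma 2.4.** *Let $[s,t]$ be calm, and define*

$$\Delta_{s,t}=H_s-H_t+E,\qquad \Gamma_{s,t}=\sup_{z\in\mathcal Z_s}\Big\{H_s-H(z)-\frac{\mu\|x_s-z\|^2}{T_{s,t}}\Big\}.$$

*Then*

$$0\le\Gamma_{s,t}\le2\Delta_{s,t},\qquad V_{s,t}^2\le4\mu T_{s,t}\Delta_{s,t}.\tag{7}$$

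*Proof.* For $[i,j]\subseteq[s,t]$, let $O_{i,j}$ be the difference between the largest and the smallest of $H_i,\dots,H_j$.

*Step 1: the objective controls the iterates.* For $[p,q]\subseteq[i,j]$, inequality (6) with $z=x_p$ gives

$$\|x_q-x_p\|^2\le2\mu T_{p,q}(O_{i,j}+\omega)+6\mu\kappa V_{p,q}^2.$$

Sum this along a subsequence that attains $V_{i,j}^2$. Superadditivity and $6\mu\kappa\le1/2$ yield

$$V_{i,j}^2\le4\mu T_{i,j}(O_{i,j}+\omega),\qquad\text{hence}\qquad3\kappa V_{i,j}^2\le T_{i,j}\,\frac{O_{i,j}+\omega}{2\ell}.\tag{8}$$

*Step 2: the objective hardly increases.* Let $A=\max_{s\le i\le j\le t}(H_j-H_i)$. We claim that $A\le3\ell\omega$.

Suppose $A>0$, and let $(i,j)$ attain the maximum. Then $H_i\le H_k\le H_j$ for $i\le k\le j$, so $O_{i,j}=A$. For $i\le p<j$ define

$$m_p=\frac1{T_{p,j}}\sum_{k=p}^{j-1}\alpha_kH_{k+1}.$$

By (6) on $[p,j]$ with $z=x_p$, and by (8),

$$m_p\le H_p+\omega',\qquad \omega'=\omega+\frac{A+\omega}{2\ell}.$$

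For $i<p<j$ it follows that

$$T_{p-1,j}\,m_{p-1}=T_{p,j}\,m_p+\alpha_{p-1}H_p\ge T_{p-1,j}\,m_p-\alpha_{p-1}\omega'.$$

Therefore $m_p-m_{p-1}\le\omega'\alpha_{p-1}/T_{p-1,j}\le\omega'\log(T_{p-1,j}/T_{p,j})$. Summing over $p$,

$$H_j=m_{j-1}\le m_i+\omega'\log\frac{K\alpha_{\max}}{\alpha_{\min}}\le H_i+\ell\omega'.$$

Thus $A\le\ell\omega+(A+\omega)/2$, which proves the claim.

*Step 3: conclusion.* On $[s,t]$ we have $H_t-A\le H_k\le H_s+A$. Hence $O_{s,t}\le H_s-H_t+2A$. Since $2A+2\omega\le E$, this gives $\Delta_{s,t}\ge0$, and (8) gives the bound on $V_{s,t}$.

Now insert $H_{k+1}\ge H_t-A$ and (8) into (6), and divide by $T_{s,t}$:

$$H_t-H(z)-\frac{\mu\|x_s-z\|^2}{T_{s,t}}\le\frac{H_s-H_t}{2\ell}+E.$$

Adding $H_s-H_t$ to both sides shows that $\Gamma_{s,t}\le(1+\frac1{2\ell})\Delta_{s,t}\le2\Delta_{s,t}$. The choice $z=x_s$ shows that $\Gamma_{s,t}\ge0$. □

**Lemma 2.5.** *The interval $[0,K]$ can be split into $J$ adjacent calm intervals, where*

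$$J\le1+\frac{\ell^2Q}{\kappa^2}+\frac{2\rho T}\kappa\le C(1+\ell^4Q+\ell\rho T).$$

*Proof.* Starting from $0$, take each calm interval as long as possible. For every such interval $[s,t]$ except the last, either $\mathcal V(S_s,\dots,S_t)>\kappa/\ell$ or $\rho T_{s,t+1}>\kappa$. By superadditivity, the first case occurs at most $\ell^2Q/\kappa^2$ times. The numbers $T_{s,t+1}$ add up to at most $2T$, so the second occurs at most $2\rho T/\kappa$ times. □

We call these $J$ intervals *blocks*. We begin with nonconvex problems, where stationarity is measured by the gradient of the Moreau envelope, as in [20].

**Theorem 2.1.** *Suppose that Assumptions 1–3 hold with $\rho>0$. Let $z(x)=\operatorname{argmin}_z\{H(z)+\rho\|z-x\|^2\}$ and $\mathcal G(x)=2\rho(x-z(x))$. With probability at least $1-\delta$,*

$$\min_{k<K}\|\mathcal G(x_k)\|^2\le C\,\frac{h_0}T+C\ell^7\Big(\rho\nu+\frac{\nu(1+Q)}T\Big).$$

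*Proof.* Let $[s,t]$ be a block and $r=\|x_s-z(x_s)\|$. The function $H+\frac\rho2\|\cdot-x_s\|^2$ is convex, and its value at $z(x_s)$ is at most $H_s-\rho r^2/2$. Hence

$$\Gamma_{s,t}\ge\frac{\tau\rho r^2}2-\frac{\mu\tau^2r^2}{T_{s,t}}\qquad\text{for all }\tau\in[0,1].$$

The choice $\tau=\rho T_{s,t}/(4\mu)$ and (7) give $T_{s,t}\|\mathcal G(x_s)\|^2\le128\mu\Delta_{s,t}$. The sum of $\Delta_{s,t}$ over the blocks is at most $h_0+JE$. Lemma 2.5 completes the proof. □

Our main result concerns convex problems.

**Theorem 2.2.** *Suppose that Assumptions 1–3 hold with $\rho=0$, and let $x^*$ solve (1). Let $D$ be the diameter of $\{x^*,x_0,\dots,x_K\}$, which is at most that of $\operatorname{dom}R$. With probability at least $1-\delta$,*

$$\sum_{k=0}^{K-1}\alpha_kh_{k+1}+V_{0,K}^2\le C\ell^4\Big(D^2+\nu T+D\sqrt{\nu TQ}\Big).\tag{9}$$

*In particular, let $\alpha_k=\alpha$, $N_k=b$, $G^2=M^2+\sigma^2/b>0$ and $\bar x=\frac1K\sum_{k=1}^Kx_k$. Then, with the same probability,*

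$$H(\bar x)-H^*\le C\ell^4\Big(\frac{D^2}{\alpha K}+\alpha G^2+DG\sqrt{\frac QK}\Big).\tag{10}$$

*Proof.* Take $z(\cdot)\equiv x^*$. We may assume $D>0$. On every calm interval, convexity and (7) give

$$2\Delta_{s,t}\ge\max_{0\le\tau\le1}\Big\{\tau h_s-\frac{\mu\tau^2D^2}{T_{s,t}}\Big\}.\tag{11}$$

Moreover, (6) applied to a single step gives

$$\alpha_kh_{k+1}\le2\mu D^2+\omega\alpha_k.\tag{12}$$

Set $\varepsilon=8E+\mu D^2/T+D\sqrt{JE/T}$.

*Step 1: splitting the blocks into pieces.* The first piece is $[0,1]$. A piece starting at $s\ge1$ ends at the first $t>s$ at which either a block ends or

$$h_s\ge\varepsilon\quad\text{and}\quad h_sT_{s,t}\ge2\mu D^2.\tag{13}$$

Call such a piece *long* if (13) holds, *low* if $h_s<\varepsilon$, and *short* otherwise. Low and short pieces end a block, so there are at most $J$ of them. All pieces are calm, so $h_k\le h_s+E$ on a piece starting at $s$.

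Give the weight $p=1$ to the first piece, $p=1/16$ to long pieces, and $p=\Delta_{s,t}/(h_s+\varepsilon)\le1$ to the others. Put $\varphi_k=\log(h_k+\varepsilon)$. By concavity,

$$\varphi_s-\varphi_t\ge\frac{h_s-h_t}{h_s+\varepsilon}.$$

On a low or short piece this gives $p\le\varphi_s-\varphi_t+E/\varepsilon$. On a long piece, (11) with $\tau=1$ gives $h_s-h_t\ge h_s/4-E\ge h_s/8$, so $p\le\varphi_s-\varphi_t$. By (12),

$$\varphi_1-\varphi_K\le\log(1+h_1/\varepsilon)\le\log(2+2T/\alpha_0)\le\ell.$$

Consequently,

$$\sum_{\text{pieces}}p\le1+\ell+JE/\varepsilon.\tag{14}$$

*Step 2: the cost of one piece.* We claim that every piece satisfies

$$\sum_{k=s}^{t-1}\alpha_kh_{k+1}+V_{s,t}^2+DV_{s,t}\le C\big(D^2p+\varepsilon T_{s,t}\big).\tag{15}$$

- *First piece.* Use (12) and $V_{0,1}\le D$.
- *Low piece.* Here $h_k\le2\varepsilon$ throughout, and $\Delta_{s,t}\le2\varepsilon p$. By (7), $V_{s,t}^2\le8\mu\varepsilon T_{s,t}\,p$. Thus $V_{s,t}^2\le C\varepsilon T_{s,t}$ and $DV_{s,t}\le C(D^2p+\varepsilon T_{s,t})$.
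- *Short piece.* Here $h_k\le2h_s$ throughout, and $\Delta_{s,t}\le2h_sp$. Taking $\tau=h_sT_{s,t}/(2\mu D^2)$ in (11) gives $h_sT_{s,t}\le16\mu D^2p$. This bounds the sum in (15), and with (7) it gives $V_{s,t}\le CDp$.
- *Long piece.* Again $h_k\le2h_s$ throughout. By the choice of $t$, we have $h_sT_{s,t-1}<2\mu D^2$. Using (12) for the last step, the sum in (15) is at most $6\mu D^2+\omega T_{s,t}$. Also, (7) gives $V_{s,t}\le V_{s,t-1}+D\le5\mu D$.

*Step 3: summation.* Take a subsequence that attains $V_{0,K}^2$. Its increments that lie inside one piece contribute at most $\sum_{\text{pieces}}V_{s,t}^2$. Any other increment has norm at most $D$, and also at most the sum of $V_{s,t}$ over the pieces with which it shares a step. Each piece shares steps with at most two such increments. Hence

$$V_{0,K}^2\le\sum_{\text{pieces}}\big(V_{s,t}^2+2DV_{s,t}\big).$$

By (14) and (15), the left side of (9) is at most

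$$C\Big(D^2\ell+\frac{D^2JE}{\varepsilon}+\varepsilon T\Big)\le C\big(D^2\ell+ET+D\sqrt{JET}\big).$$

Since $E\le C\nu\ell^3$ and $J\le C(1+\ell^4Q)$, this proves (9). Inequality (10) follows from Jensen's inequality, with $\nu=\alpha G^2$ and $T=\alpha K$. □

On a bounded domain, a learning rate of order $K^{-1/2}$ therefore gives the error $\tilde O(\sqrt{(1+Q)/K})$, whatever $Q$ turns out to be.

The theorem also covers the non-vanishing learning rates favoured in [1]. Suppose that $M=0$, $\alpha=1/(2\mu L)$, and that $D$ and $Q$ are replaced by known upper bounds. With a suitable $b$, accuracy $\varepsilon$ is reached after

$$Kb=\tilde O\Big(1+\frac{LD^2}\varepsilon+(1+Q)\frac{\sigma^2D^2}{\varepsilon^2}\Big)$$

gradient evaluations, for $\varepsilon\le LD^2$.

**Theorem 2.3.** *Suppose that Assumptions 1–3 hold with $\rho=0$, that $H$ is $m$-strongly convex, and that $m\alpha_{\max}\le1$. With probability at least $1-\delta$,*

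$$\min_{k\le K}h_k\le h_0\,e^{-mT/(80\mu)}+C\ell^7\Big(\nu+\frac{\nu(1+Q)}{mT}\Big).$$

*Proof.* Let $\varepsilon=\min_kh_k$. We may assume $\varepsilon\ge8E$. Take $z(\cdot)\equiv x^*$. Since $\|x_s-x^*\|^2\le2h_s/m$, inequality (7) gives, on calm intervals,

$$2\Delta_{s,t}\ge\Big(\tau-\frac{2\mu\tau^2}{mT_{s,t}}\Big)h_s\qquad\text{for all }\tau\in[0,1].$$

Split the blocks into pieces, ending a piece when its block ends or as soon as $mT_{s,t}\ge4\mu$.

If $mT_{s,t}\ge4\mu$, then also $mT_{s,t}\le5\mu$, and $\tau=1$ gives $\log(h_s/h_t)\ge1/8\ge mT_{s,t}/(40\mu)$. On the remaining pieces, of which there are at most $J$, the choice $\tau=mT_{s,t}/(4\mu)$ gives $\log(h_s/h_t)\ge mT_{s,t}/(16\mu)-E/\varepsilon$. Summing,

$$\frac{mT}{40\mu}\le\log\frac{h_0}\varepsilon+\frac{JE}\varepsilon.$$

One of the two terms on the right is at least $mT/(80\mu)$. The claim follows from Lemma 2.5. □

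**Remark 2.1.** The analogue of (10) for online regret is false, so the proof must use the fact that the objective is fixed. Let $j\ge2$, $\alpha=j^{-2}$, $K=2j^4$ and $x_0=0$, with domain $[0,1]$. Alternate $j^2-j$ steps with loss $-x$ and $S_k^{-1}=1+1/j$, and $j^2+j$ steps with loss $x$ and $S_k^{-1}=1-1/j$.

In each of the $j^2$ cycles the iterate rises to $1-j^{-2}$ and returns to $0$. The regret against $0$ in one cycle is $(1-j^{-2})(j+1)$. Thus $Q\le15$, while the total regret is of order $K^{3/4}$.

### 2.3 Practical strategies to select $S_k$

If $S_k\in\mathcal M_{\mu_k}$ with $\mu_k^2=1+\xi_k$, then $\|S_k-I\|\le\xi_k/2$, and so $Q\le\sum_k\xi_k^2$. For all three theorems, the summability in (3) can thus be weakened to square summability.

More importantly, the usual adaptive rules need no shrinking thresholds at all. Consider

$$U_k=(1-\theta_k)U_{k-1}+\theta_k\Phi_k,\qquad S_k=\Psi(U_k).\tag{16}$$

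The weights $\theta_k\in[0,1]$ are deterministic, with $\theta_0=1$. The statistic $\Phi_k$ is computed in Step 3 and takes values in a Euclidean space. The map $\Psi$ is 1-Lipschitz with values in $\mathcal M_\mu$.

**Theorem 2.4.** *In the setting of (10), let $S_k$ be given by (16). Suppose that*

$$\mathbb E[\Phi_k\mid\mathcal F_k]=\Pi(x_k),\qquad\|\Phi_k-\Pi(x_k)\|\le B,$$

*where $\Pi$ is $\Lambda$-Lipschitz on $\operatorname{dom}R$. Put $\bar\theta^2=\frac1K\sum_{k<K}\theta_k^2$. With probability at least $1-2\delta$,*

$$H(\bar x)-H^*\le C\ell^8\Big(\frac{D^2}{\alpha K}+(1+\Lambda^2D^2)\,\alpha G^2+BDG\,\bar\theta\Big).$$

*Proof.* For a sequence $a$, define $(\mathcal Aa)_k=(1-\theta_k)(\mathcal Aa)_{k-1}+\theta_ka_k$. We first show that $\mathcal V(\mathcal Aa)\le\mathcal V(a)$. Mark each index $j$ independently with probability $\theta_j$, and let $\tau(k)$ be the last marked index not exceeding $k$. Then $(\mathcal Aa)_k$ is the mean of $a_{\tau(k)}$ over the marks. The claim follows because $\tau$ is nondecreasing and $\mathcal V$ is a seminorm.

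Let $Y_k=\sum_{j\le k}\theta_j(\Phi_j-\Pi(x_j))$ and $Y_{-1}=0$. By (16),

$$U_k-Y_k=(1-\theta_k)(U_{k-1}-Y_{k-1})+\theta_k\big(\Pi(x_k)-Y_{k-1}\big).$$

It follows that $\sqrt Q\le\mathcal V(U)\le\Lambda V_{0,K}+2\mathcal V(Y_{-1},\dots,Y_{K-1})$.

By inequality (20) of Appendix A, with probability at least $1-2K^2e^{-\ell}\ge1-\delta$,

$$\|Y_j-Y_i\|^2\le2B^2\ell\sum_{i<k\le j}\theta_k^2\qquad\text{for all }i<j.$$

On this event, $\sqrt Q\le\Lambda V_{0,K}+3B\bar\theta\sqrt{\ell K}$.

Let $X$ denote the left side of (9). Since $V_{0,K}\le\sqrt X$,

$$X\le C\ell^4\Big(D^2+\nu T+D\sqrt{\nu T}\,\big(\Lambda\sqrt X+3B\bar\theta\sqrt{\ell K}\big)\Big).$$

The term containing $\sqrt X$ is at most $X/2+C\ell^8\Lambda^2D^2\nu T$. Absorb $X/2$ into the left side and divide by $T=\alpha K$. □

We give two applications. In both, $\operatorname{dom}R$ is bounded and $\alpha$ is of order $K^{-1/2}$.

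*Adam scaling.* Let the $f_i$ be convex with Lipschitz gradients, as in logistic regression. The bias-corrected second moment of Adam [6] is the average (16) of the entrywise squares of $g_k$, with

$$\theta_k=\frac{1-\beta}{1-\beta^{k+1}}\le1-\beta+\frac1{k+1}.$$

Let $S_k$ be the diagonal matrix of its square roots, thresholded to $[1/\mu,\mu]$. This map is $\mu/2$-Lipschitz, and the constant can be absorbed into $\Phi_k$. For each mini-batch, $g_k$ is a bounded Lipschitz function of $x_k$, so $\Pi$ is Lipschitz. Theorem 2.4 gives

$$H(\bar x)-H^*=\tilde O\big(K^{-1/2}+1-\beta\big).$$

The rate $\tilde O(K^{-1/2})$ thus holds whenever $1-\beta=O(K^{-1/2})$, whereas (4) needs $1-\beta$ of order $1/K$.

*Metrics that depend on the iterate.* If $S_k$ is a Lipschitz function of $x_k$, take $\theta_k=1$ and $B=0$. The error is $\tilde O(K^{-1/2})$. The metric need not be the Hessian of a mirror map, and $f$ need not be differentiable.

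## 3 A lower bound

The divergence example of [7] relies on the correlation between $S_k$ and the current sample. The next example has no such correlation. The noise makes one coordinate fluctuate, and the metric turns its return to equilibrium into an uphill drift of the other coordinate.

**Theorem 3.1.** *Let $\alpha,\sigma,D>0$, $\xi\in(0,1/2]$ and $\delta\in(0,1)$, and let $b,P,I$ be positive integers. Put $K=2PI$, $n=Kb$ and $\ell=\log(6K^2/\delta)$. Suppose that*

$$\frac{\alpha\sigma^2}b\le\frac{D\sigma}{2000\,\ell^2}\sqrt{\frac In}.\tag{17}$$

*Then there are a convex problem in $\mathbb R^2$, a starting point and a scaling rule with the following properties.*

*a. Assumptions 1–3 hold with $\mu=2$, $\rho=M=0$, $\alpha_k=\alpha$ and $N_k=b$.*

*b. $S_k$ depends only on earlier mini-batches. It changes at most $2I$ times, and any two of its values differ by at most $3\xi$. In particular, $Q\le18I\xi^2$.*

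*c. With probability at least $1-\delta$, the set $\{x^*,x_0,\dots,x_K\}$ has diameter at most $D$, and every convex combination $x$ of the iterates satisfies*

$$H(x)-H^*\ge\frac{D\sigma}{200}\sqrt{\frac{I\xi^2}n}.$$

*Proof.* Set

$$\eta=\alpha\sigma\sqrt{P/b},\qquad\lambda=\frac1{4P\alpha},\qquad\gamma=\frac{\xi\eta}{66P\alpha},\qquad q=1-\alpha\lambda.$$

By (17), $\eta\le D/(2000\ell^2)$. Write $x=(u,w)$. Take the two components

$$f_\pm(u,w)=\frac\lambda2u^2\pm\sigma u+\gamma w,$$

and let $R$ be the indicator of $\{w\ge0\}$. Then $x^*=0$ and $H(x)-H^*\ge\gamma w$. Start at $(0,D/2)$ and use

$$S_k=\begin{pmatrix}1+c_k^2&c_k\\c_k&1\end{pmatrix}\in\mathcal M_2,\qquad c_k\in\{0,\pm\xi\}.$$

Since $L=\lambda$, property a holds.

*The recursion.* We study the iteration without the constraint, and check at the end that it stays in $\{w>0\}$. Identifying $e_k$ with its first coordinate, this iteration reads

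$$u_{k+1}=qu_k-\alpha e_k+\alpha\gamma c_k,\qquad w_{k+1}=w_k-\alpha\gamma-c_k(u_{k+1}-u_k).$$

Let $y_0=0$ and $y_{k+1}=qy_k-\alpha e_k$. Then $|u_k-y_k|\le\xi\gamma/\lambda$, and the increments of $u_k-y_k$ are at most $2\alpha\xi\gamma$ in absolute value. Therefore

$$w_{k+1}-w_k=-c_k(y_{k+1}-y_k)-\alpha\gamma\chi_k,\qquad\chi_k\in[1/2,3/2].\tag{18}$$

Over $2P$ steps, the last term lowers $w$ by at most $3P\alpha\gamma=\xi\eta/22$.

*The scaling rule.* Divide the run into $I$ cycles, starting at $k_i=2Pi$. Define

$$Z_i=y_{k_i+P}-q^Py_{k_i},\qquad Z_i'=y_{k_{i+1}}-q^Py_{k_i+P}.$$

Call cycle $i$ *active* if $w_{k_i}\le D/2$. In the second half of an active cycle set $c_k=\xi\operatorname{sgn}Z_i$, with $\operatorname{sgn}0=0$. At all other times set $c_k=0$. This rule has property b.

Put $a=1-q^P$. In an active cycle, the first term of (18) adds up to $\xi X_i$, where

$$X_i=a|Z_i|+aq^Py_{k_i}\operatorname{sgn}Z_i-Z_i'\operatorname{sgn}Z_i.\tag{19}$$

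The variables $Z_i,Z_i'$ are independent weighted sums of random signs. Since $3/4\le q^P\le e^{-1/4}$, their variances lie in $[9\eta^2/16,\eta^2]$, and $a>0.22$. Hölder's inequality and $\mathbb EZ_i^4\le3(\mathbb EZ_i^2)^2$ give $\mathbb E|Z_i|\ge(\mathbb EZ_i^2/3)^{1/2}$. Hence $a\,\mathbb E|Z_i|\ge\eta/11$.

*Concentration.* Each $y_k$ is a weighted sum of random signs with variance at most $4\eta^2$. With $A=3\eta\sqrt\ell$, we therefore have $\max_k|y_k|\le A$, except with probability $2Ke^{-\ell}$.

In (19), center the first term and truncate $y_{k_i}$ to $[-A,A]$. Each of the three terms is then a martingale difference that is conditionally sub-Gaussian with variance proxy $A^2$. For the first term, this follows from the bounded differences inequality. Apply Azuma's inequality to each term and each run of consecutive cycles. Outside an event of total probability $(2K+3I^2)e^{-\ell}\le\delta$, we have $\max_k|y_k|\le A$, and every run of $j$ cycles satisfies

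$$\sum X_i\ge\frac{j\eta}{11}-3A\sqrt{2j\ell}\ge\frac{j\eta}{11}-13\eta\ell\sqrt j.$$

*Conclusion.* On this event, $j$ consecutive active cycles change $w$ by at least

$$\xi\eta\Big(\frac j{22}-13\ell\sqrt j\Big)\ge-465\,\eta\ell^2.$$

Within one cycle, $w$ moves by at most $2\xi A+\xi\eta/22\le4\eta\sqrt\ell$. In an inactive cycle, $w$ starts above $D/2$ and decreases. It follows that, for all $k$,

$$|w_k-D/2|\le500\,\eta\ell^2\le D/4,\qquad|u_k|\le A+\xi\gamma/\lambda\le D/4.$$

So the constraint is never active, and the diameter is at most $D$. Every convex combination of the iterates has error at least $\gamma D/4$. Since $\gamma=\xi\sigma\sqrt{2I/n}/66$, property c follows. □

In this example $G=\sigma/\sqrt b$, so the last term of (10) is $D\sigma\sqrt{Q/n}$. Theorem 3.1 matches it for the budget $Q\le18I\xi^2$, whether the budget is spent on a few large changes or on many small ones. Condition (17) holds whenever this term exceeds $\alpha G^2$ by a sufficiently large multiple of $\ell^2$. Two special cases are worth recording.

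- *The exponent 2 cannot be raised.* Fix $p>2$ and let $K$ be large and even. Take $b=P=1$, $\xi=I^{-1/p}$ and $\alpha=D/(\sigma\sqrt K)$. The sums in (5), with exponent $p$ in place of $2$, are at most $2\cdot3^p$. Yet the error is at least a constant times $D\sigma K^{-1/p}$.
- *Fixed thresholds alone force larger mini-batches.* Fix $\alpha$ and $\xi$, and take $P=1$. As long as (17) holds, the error is at least a constant times $\xi D\sigma/\sqrt b$. Accuracy $\varepsilon$ then needs $b$ of order $\varepsilon^{-2}$, while $b=\tilde O(\varepsilon^{-1})$ suffices when $Q$ is bounded.

## 4 Conclusions

Under Assumptions 1–3, the cost of changing the metric in a proximal stochastic gradient method is bounded in terms of the quadratic variation of the scaling matrices. For convex problems with constant learning rate and mini-batch size, this dependence is sharp up to logarithms in the range (17). Summable changes, as in (3), are not needed to keep the rates of a fixed metric, and averaging rules such as the thresholded Adam scaling are covered directly.

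We have not optimized the logarithmic factors. Their removal remains open, as do extensions to heavy-tailed noise, to momentum, and to the relaxation and mini-batch reuse of [1].

## A Auxiliary results

### A.1 Proof of Lemma 2.1

We use the following inequality [21, Theorem 3.5]. If $d_j$ are martingale differences in a Hilbert space with $\|d_j\|\le a_j$ for constants $a_j$, then

$$\mathbb P\Big(\Big\|\sum_jd_j\Big\|^2>2\ell\sum_ja_j^2\Big)\le2e^{-\ell}.\tag{20}$$

Applied conditionally on $\mathcal F_s$ to the members of the mini-batch, it gives the bound on $\|e_s\|$ for all $s$, except with probability $2Ke^{-\ell}$.

Fix $s$, and let $v_k$ be $\mathcal F_k$-measurable vectors with $\|v_k\|\le1$, for $k\ge s$. Put $A_t=\sum_{k=s}^{t-1}\alpha_ke_k^Tv_k$. Hoeffding's lemma and Assumption 3 give

$$\mathbb E\big[\exp(\lambda\alpha_ke_k^Tv_k)\mid\mathcal F_k\big]\le\exp(\lambda^2\nu\alpha_k/2).$$

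Fix $\lambda>0$. By the maximal inequality for nonnegative supermartingales, except with probability $2e^{-\ell}$,

$$|A_t|\le\frac{\lambda\nu T_{s,t}}2+\frac\ell\lambda\qquad\text{for all }t>s.$$

Use this with $\lambda=\sqrt{\ell/(\nu\tau)}$ for each $\tau=2^j\alpha_{\min}\le K\alpha_{\max}$, $j\ge0$. There are at most $K\alpha_{\max}/\alpha_{\min}$ such values. Choosing the one with $\tau\le T_{s,t}<2\tau$ gives

$$|A_t|\le2\sqrt{\nu\ell T_{s,t}}.$$

We apply this to two sequences. The first is the constant unit vector along $x_s-z(x_s)$,or zero if $x_s=z(x_s)$. For every $z\in\mathcal Z_s$ it yields

$$\Big|\sum_{k=s}^{t-1}\alpha_ke_k^T(x_s-z)\Big|\le2\|x_s-z\|\sqrt{\nu\ell T_{s,t}}.$$

The second, following [18], is $v_k=(x_k-x_s)/r_k$, where $r_k=\max_{s\le i\le k}\|x_i-x_s\|$ and $0/0=0$. The sequence $r_k$ is nondecreasing and $r_{t-1}\le V_{s,t}$. Summation by parts gives

$$\Big|\sum_{k=s}^{t-1}\alpha_ke_k^T(x_k-x_s)\Big|\le2r_{t-1}\max_{s<j\le t}|A_j|\le4V_{s,t}\sqrt{\nu\ell T_{s,t}}.$$

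Adding the last two bounds proves the second inequality of the lemma. The total failure probability is at most $(2K+4K^2\alpha_{\max}/\alpha_{\min})e^{-\ell}\le\delta$. □

### A.2 Proof of Lemma 2.2

We follow Young's argument [15]. To a partition $s=t_0<\dots<t_j=t$ associate the sum

$$\sum_{i=0}^{j-1}\big(\|x_{t_i}-z\|^2_{S_{t_i}}-\|x_{t_{i+1}}-z\|^2_{S_{t_i}}\big).$$

Removing an interior point $t_i$ changes this sum by a quantity of absolute value

$$\big|(x_{t_i}-x_{t_{i+1}})^T(S_{t_i}-S_{t_{i-1}})(x_{t_i}+x_{t_{i+1}}-2z)\big|\le2\big(\|x_s-z\|+V_{s,t}\big)\,\|S_{t_i}-S_{t_{i-1}}\|\,\|x_{t_{i+1}}-x_{t_i}\|.$$

By the Cauchy–Schwarz inequality, these bounds add up, over $i=1,\dots,j-1$, to at most $2(\|x_s-z\|+V_{s,t})W_{s,t}V_{s,t}$. Hence some interior point can be removed at a cost of at most $1/(j-1)$ times this amount.

Start from the finest partition and remove points until only $s$ and $t$ remain. The lemma follows from $\sum_{i=1}^{K-1}1/i\le1+\log K\le\ell$. □
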